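\documentclass[12pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\vecop}{vec}
\DeclareMathOperator{\vech}{vech}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Dp}{\mathsf{D}_p}
\newtheorem{theorem}{Theorem}

\title{Global Identification of the Random Intercept Cross-Lagged Panel Model: A Short Proof by Rank-One Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The random intercept cross-lagged panel model (RI-CLPM) writes repeated measurements as the sum of a stable trait and a first-order autoregressive process. For wave-specific dynamics, Cao (2026) showed that global identification is equivalent to a rank condition, and that a continuum of equivalent parameters exists whenever the condition fails. We give a shorter, self-contained proof of the full theorem for \(p\) variables and \(T\) waves. The original argument constructs and inverts a nonlinear matrix correspondence between covariance and precision perturbations. We replace that correspondence with one observation: the first nonzero column of a symmetric block-tridiagonal matrix is confined to two consecutive waves. As a result, a single vector accounts for both rank deficiency and nonidentification, and one scalar equation produces the equivalent parameters. The proof also simplifies the criterion. The model is identified exactly when a \(pT\times p\) matrix keeps full column rank after any two consecutive waves are deleted.
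\end{abstract}

\section{Introduction}
\label{sec:introduction}

Repeated measurements of a person can be correlated because the person has a stable trait or because earlier states carry over to later ones. The random intercept cross-lagged panel model (RI-CLPM) includes both sources of dependence (Hamaker et al., 2015). Its within-person slopes can be interpreted only if the distribution of the data determines how the observed covariance divides between the two.

Hamaker et al.\ (2015) noted that the model needs at least three waves. Cao (2026, Theorem~1) gave an exact answer when transition matrices and innovation covariances may differ between waves. A parameter is globally identified if and only if a certain stack of Kronecker products has full column rank, and otherwise it is not even locally identified. That proof, the only one we know of, follows an arbitrary change in the trait covariance through a matrix inversion and then reverses the resulting nonlinear map. Related work treats single-factor models with unknown loadings and zeros in the residual precision matrix (Stanghellini, 1997; Vicard, 2000).

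First, we prove Cao's theorem without that map. Two equivalent parameters and a failure of the rank condition each produce a nonzero symmetric block-tridiagonal matrix. One column of this matrix supplies a direction along which variance can be moved from the within-person process to the trait, so only rank-one perturbations have to be computed. Second, the same proof replaces the Kronecker rank condition with a wave-deletion condition. Third, we restate this condition in terms of forward and backward slopes. It follows that, with at least three waves, a stationary RI-CLPM is identified even among models with wave-specific dynamics.

\section{The Random Intercept Cross-Lagged Panel Model}
\label{sec:model}

We work with the specification and basic notation of Cao (2026). This section gives the model equations and the matrices that enter the theorem.

\subsection{Model Equations and Parameters}

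Let \(p\ge 1\) variables be measured at \(T\ge 2\) waves. Individuals are independent and identically distributed, so we omit the person index. The observations \(y_t\in\R^p\) satisfy
\begin{align}
 y_t&=\mu_t+\eta+w_t, &&t=1,\ldots,T,\label{eq:observation}\\
 w_t&=F_tw_{t-1}+\varepsilon_t, &&t=2,\ldots,T.\label{eq:within}
\end{align}
The random intercept \(\eta\), the initial state \(w_1\), and the innovations \(\varepsilon_t\) are independent centered Gaussian vectors with covariances \(\Omega\), \(\Gamma\), and \(\Psi_t\). The means \(\mu_t\) are free.

We call \(\Gamma,\Psi_2,\ldots,\Psi_T,F_2,\ldots,F_T\) the \emph{within-person parameters}. Together with \(\Omega\), they form the covariance parameter \(\theta\). It is \emph{admissible} if \(\Omega,\Gamma,\Psi_t\succ0\). The \(F_t\) are arbitrary real \(p\times p\) matrices.

\subsection{Stacked Covariance and Precision}

Stack the waves in chronological order, and index blocks of vectors and matrices by waves. Put \(E=\one_T\otimes I_p\) and \(\mathcal{D}=\diag(\Gamma,\Psi_2,\ldots,\Psi_T)\). Let \(\mathcal{L}\) have blocks \(\mathcal{L}_{tt}=I_p\) and \(\mathcal{L}_{t,t-1}=-F_t\), with zeros elsewhere. By \eqref{eq:within}, \(\mathcal{L}w\) has covariance \(\mathcal{D}\). The covariances of \(w\) and \(y\) are therefore
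\begin{equation}
 K=\mathcal{L}^{-1}\mathcal{D}(\mathcal{L}^{-1})^\top\succ0,
 \qquad
 \Sigma(\theta)=K+E\Omega E^\top.
 \label{eq:Sigma}
\end{equation}
Define the within-person precision \(Q\) and the \(pT\times p\) matrix \(Z\) by
\begin{equation}
 Q=K^{-1},\qquad Z=QE.
 \label{eq:Z}
\end{equation}
The blocks of \(Z\) are \(Z_t=\sum_{s}Q_{ts}\). Like \(E\), the matrix \(Z\) has full column rank. A matrix \(M\) is \emph{block tridiagonal} if \(M_{ts}=0\) whenever \(\lvert t-s\rvert\ge2\).

\subsection{The Identification Matrix}

Let \(s_p=p(p+1)/2\), and let \(\Dp\) be the duplication matrix, so that \(\vecop(H)=\Dp\vech(H)\) for symmetric \(p\times p\) matrices \(H\). Cao's matrix \(\mathcal{R}_{p,T}\) stacks the \(p^2\times s_p\) matrices \((Z_s\otimes Z_t)\Dp\) over all pairs \(t\ge s+2\). For \(T=2\) it has no rows and rank zero. The vector \((Z_s\otimes Z_t)\Dp\vech(H)\) equals \(\vecop(Z_tHZ_s^\top)\), and \(Z_tHZ_s^\top\) is block \((t,s)\) of \(ZHZ^\top\). Hence, for symmetric \(H\),
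\begin{equation}
 \mathcal{R}_{p,T}\vech(H)=0
 \quad\Longleftrightarrow\quad
 ZHZ^\top\text{ is block tridiagonal}.
 \label{eq:R-kernel}
\end{equation}

\section{Identification}
\label{sec:identification}

An admissible \(\theta\) is \emph{globally identified} if it is the only admissible parameter with observed covariance \(\Sigma(\theta)\). We begin by describing which precision matrices the model allows. We then single out certain directions in \(\R^p\) and show that each one generates equivalent parameters. The theorem follows by asking whether such a direction exists.

\subsection{The Within-Person Precision and Sequential Regression}
\label{sec:precision}

We need the following classical fact (see Gabriel, 1962, and Wermuth, 1980, for scalar waves), and we include its proof.
\begin{quote}
\emph{The map from admissible within-person parameters to \(Q\) is a bijection onto the positive definite block-tridiagonal matrices, and its inverse is continuous.}
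\end{quote}

For this argument, let \(w\) be a centered vector with an arbitrary covariance \(K\succ0\). Let \(\mathcal{L}\) range over all block lower triangular matrices with identity diagonal blocks. The first \(t-1\) blocks of \(\mathcal{L}w\) are an invertible linear transformation of \(w_1,\ldots,w_{t-1}\). The blocks of \(\mathcal{L}w\) are thus uncorrelated exactly when each \((\mathcal{L}w)_t\) is the residual from regressing \(w_t\) on all earlier waves. Because \(K\succ0\), the regression coefficients are unique and continuous in \(K\). So exactly one \(\mathcal{L}\) makes \(\mathcal{D}=\mathcal{L}K\mathcal{L}^\top\succ0\) block diagonal, and both factors are continuous in \(K\). This is the block Cholesky factorization. By \eqref{eq:Sigma}, \(K\) belongs to the model exactly when \(\mathcal{L}_{ts}=0\) for all \(t\ge s+2\). The within-person parameters are then read off \(\mathcal{L}\) and \(\mathcal{D}\).

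Now \(Q=K^{-1}=\mathcal{U}\mathcal{L}\), where \(\mathcal{U}=\mathcal{L}^\top\mathcal{D}^{-1}\). Both \(\mathcal{U}\) and \(\mathcal{U}^{-1}\) are block upper triangular. For any \(x\in\R^{pT}\) and any \(m\), it follows that
\begin{equation}
 x_t=0\ \text{ for all }t\ge m
 \quad\Longleftrightarrow\quad
 (\mathcal{U}x)_t=0\ \text{ for all }t\ge m.
 \label{eq:trailing}
\end{equation}
Apply this with \(m=s+2\) to the columns in block column \(s\) of \(\mathcal{L}\). The blocks \(\mathcal{L}_{ts}\) with \(t\ge s+2\) all vanish if and only if the corresponding blocks of \(Q\) do. Since \(Q\) is symmetric, this proves the fact.

\subsection{Transfer Directions and Rank-One Perturbations}
\label{sec:transfer}

Call a nonzero vector \(v\in\R^p\) a \emph{transfer direction} for \(\theta\) if \(Zv\) is confined to two consecutive waves. That is, for some \(r\in\{1,\ldots,T-1\}\),
\begin{equation}
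 Z_tv=0\qquad\text{for all }t\notin\{r,r+1\}.
 \label{eq:transfer}
\end{equation}

Such directions can be read off block-tridiagonal matrices. Let \(M\ne0\) be symmetric and block tridiagonal, and suppose its first nonzero column belongs to wave \(s\). The block columns before \(s\) are zero, so by symmetry the block rows before \(s\) are zero too. The column also vanishes after wave \(s+1\), because \(M\) is block tridiagonal. It is therefore confined to waves \(s\) and \(s+1\), or to wave \(T\) alone if \(s=T\). If \(M=ZA\) for some matrix \(A\), this column equals \(Zv\) with \(v\ne0\), and \(v\) is a transfer direction. In contrapositive form,
\begin{equation}
 \boxed{\begin{gathered}
 \text{if there is no transfer direction, then every symmetric}\\
 \text{block-tridiagonal matrix of the form }ZA\text{ is zero.}
 \end{gathered}}
 \label{eq:first-column}
\end{equation}

Next, suppose that \(v\) is a transfer direction. Put \(e=Ev\) and \(z=Zv=Qe\), and scale \(v\) so that \(e^\top z=e^\top Qe=1\). By \eqref{eq:transfer}, \(zz^\top\) is block tridiagonal. For \(0\le a<1\), move variance from the within-person process to the trait by setting
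\begin{equation}
 \Omega(a)=\Omega+a\,vv^\top\succ0,
 \qquad
 K(a)=K-a\,ee^\top.
 \label{eq:curve}
\end{equation}
Then \(K(a)+E\Omega(a)E^\top=\Sigma(\theta)\). Using \(Kz=e\), \(e^\top Q=z^\top\), and \(e^\top z=1\), we find for any scalar \(b\) that
\begin{equation*}
 (K-a\,ee^\top)(Q+b\,zz^\top)=I_{pT}+(b-a-ab)\,ez^\top.
\end{equation*}
Solving \(b-a-ab=0\) gives the rank-one inversion formula associated with Sherman and Morrison (1950),
\begin{equation}
 K(a)^{-1}=Q+\frac{a}{1-a}\,zz^\top.
 \label{eq:rank-one}
\end{equation}
The right-hand side is positive definite and block tridiagonal. By Section~\ref{sec:precision}, it determines admissible within-person parameters that are continuous in \(a\). With \(\Omega(a)\), they form a continuous curve of admissible parameters satisfying
\begin{equation}
 \theta(0)=\theta,\qquad \Sigma(\theta(a))=\Sigma(\theta),\qquad 0\le a<1.
 \label{eq:equivalent}
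\end{equation}
The points of this curve are distinct, because the matrices \(\Omega(a)\) are distinct.

\subsection{Rank Criterion and Wave Deletion}
\label{sec:rank}

The equivalence of (a) and (b) below, together with the final assertion, is Theorem~1 of Cao (2026). Condition (c) is added here and links the other two.

\begin{theorem}[Global Identification of the RI-CLPM]
\label{thm:identification}
Let \(\theta\) be an admissible parameter of the model \eqref{eq:observation}--\eqref{eq:within}, with no equality constraints across waves. The following statements are equivalent.
\begin{enumerate}
 \item[(a)] \(\theta\) is globally identified.
 \item[(b)] \(\rank(\mathcal{R}_{p,T})=s_p\).
 \item[(c)] There is no transfer direction. In other words, for every \(r=1,\ldots,T-1\), deleting \(Z_r\) and \(Z_{r+1}\) from \(Z\) leaves a matrix of rank \(p\).
\end{enumerate}
If they fail, every neighborhood of \(\theta\) contains a continuum of admissible parameters with observed covariance \(\Sigma(\theta)\).
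\end{theorem}

\begin{proof}
Suppose a transfer direction \(v\) exists. The curve \eqref{eq:equivalent} shows that (a) fails and supplies the continuum. The matrix \(H=vv^\top\) is nonzero and symmetric, and \(ZHZ^\top=(Zv)(Zv)^\top\) is block tridiagonal. By \eqref{eq:R-kernel}, (b) fails as well.

Suppose no transfer direction exists. If \(H\) is symmetric and \(\mathcal{R}_{p,T}\vech(H)=0\), then \(ZHZ^\top=0\) by \eqref{eq:R-kernel} and \eqref{eq:first-column}. Since \(Z\) has full column rank, \(H=0\). This proves (b).

For (a), let \(\widetilde\theta\) be admissible with \(\Sigma(\widetilde\theta)=\Sigma(\theta)\). Then \(K-\widetilde K=E(\widetilde\Omega-\Omega)E^\top\), and so
\begin{equation}
 \widetilde Q-Q=Q(K-\widetilde K)\widetilde Q
 =Z(\widetilde\Omega-\Omega)E^\top\widetilde Q.
 \label{eq:difference}
\end{equation}
The left-hand side is symmetric and block tridiagonal, so it is zero by \eqref{eq:first-column}. By Section~\ref{sec:precision}, the within-person parameters of \(\widetilde\theta\) and \(\theta\) agree. Finally, \(\widetilde\Omega=\Sigma_{11}-\Gamma=\Omega\).
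\end{proof}

The results of Cao (2026) for two and three waves can be read directly from (c). When \(T=2\), nothing remains after the deletion, and no parameter is identified. When \(T=3\), the two deletions leave \(Z_3\) and \(Z_1\), and identification holds exactly when both are nonsingular.

\subsection{Forward Slopes, Backward Slopes, and Stationarity}
\label{sec:slopes}

With the theorem proved, we record what condition (c) says about the dynamics. We have \(Zv=\mathcal{U}\mathcal{L}Ev\), and block \(t\ge2\) of \(\mathcal{L}Ev\) is \(v-F_tv\). By \eqref{eq:trailing}, \(Z_tv=0\) for all \(t\ge r+2\) if and only if \(F_tv=v\) for all \(t\ge r+2\).

Reversing the order of the waves leaves \(E\) unchanged, keeps \(Q\) positive definite and block tridiagonal, and reverses the blocks of \(Z\). By Section~\ref{sec:precision}, the reversed process again has the form \eqref{eq:within}. Its transition matrices are the backward slopes \(G_t=K_{t,t+1}K_{t+1,t+1}^{-1}\) from regressing \(w_t\) on \(w_{t+1}\). The preceding argument then shows that \(Z_tv=0\) for all \(t\le r-1\) if and only if \(G_tv=v\) for all \(t\le r-1\). Thus identification fails exactly when some \(v\ne0\) and some \(r\in\{1,\ldots,T-1\}\) satisfy
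\begin{equation}
 \boxed{G_tv=v\quad(1\le t\le r-1),\qquad F_tv=v\quad(r+2\le t\le T).}
 \label{eq:slopes}
\end{equation}
In substantive terms, a within-person deviation equal to \(v\) at waves \(r\) and \(r+1\) is predicted to equal \(v\) at every other wave, just as a trait would.

For \(T\ge3\), every choice of \(r\) in \eqref{eq:slopes} requires \(G_1v=v\) or \(F_Tv=v\). Nonsingularity of \(I_p-G_1\) and \(I_p-F_T\) is therefore sufficient for identification. At a stationary parameter, \(F_t=F\) has spectral radius below one and \(K_{tt}=\Gamma\) at every wave. Then \(G_1=\Gamma F^\top\Gamma^{-1}\) has the same eigenvalues as \(F\), and the sufficient condition holds. Cao (2026, Section~3.4) showed that stationary parameters are identified among models with a common transition matrix. We see that they remain identified when the competing models have wave-specific transitions.

\subsection{Connection to Earlier Arguments}
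\label{sec:connection}

The use of \(Q\) and its block row sums for this problem is due to Cao (2026), as is the use of the resolvent identity in \eqref{eq:difference}. That proof continues by associating with each perturbation \(\Delta=\widetilde\Omega-\Omega\) the matrix \(H=(I_p-\Delta\Lambda)^{-1}\Delta\), where \(\Lambda=E^\top QE\). It shows that the inverse exists, that \(\widetilde Q-Q=ZHZ^\top\), and that \(H\) is symmetric. For the converse it inverts the map \(\Delta\mapsto H\) near zero, checks symmetry again, and preserves positive definiteness by continuity of eigenvalues. None of these steps is needed here. Observation \eqref{eq:first-column} requires only the left factor \(Z\) in \eqref{eq:difference}, and positive definiteness is visible in \eqref{eq:curve} and \eqref{eq:rank-one}. In addition, \eqref{eq:trailing} replaces the blockwise calculation of \(Q\) and the backward Schur complement recursion. The longer route does parameterize all equivalent decompositions, which the theorem does not assert and our proof does not provide.

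Cao also uses matrices \(vv^\top\) in two special cases, namely three waves and a common transition matrix with a unit eigenvalue. Our argument shows that rank-one matrices detect every failure of identification. Passing to the first nonzero column is the elimination step familiar from decompositions of positive semidefinite matrices with chordal sparsity (Agler et al., 1988; Vandenberghe \& Andersen, 2015). We take only one such step, so no definiteness is required. Condition (c) resembles the row-deletion condition of Anderson and Rubin (1956, Theorem~5.1), which is sufficient for identifying the residual variances in a factor model. Here the deletion applies to the precision-weighted loadings \(QE\), and the condition is also necessary.

\section{Conclusion}
\label{sec:conclusion}

Global identification of the RI-CLPM depends on whether some nonzero vector \(Zv\) is confined to two consecutive waves. If one is, the matrix \(vv^\top\) violates the rank condition, and variance along \(v\) can be moved to the random intercept without changing the observed covariance. If none is, the first nonzero column argument excludes both a rank deficiency and a second equivalent parameter.

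These two cases prove the theorem of Cao (2026) in full, using only sequential regression and matrix multiplication. They also reduce the identification check to \(T-1\) matrices with \(p\) columns each, or equivalently to a search for common fixed vectors of the forward and backward slopes.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{0.5in}\setlength{\itemindent}{-0.5in}\setlength{\itemsep}{2pt}}

\item Agler, J., Helton, J. W., McCullough, S., \& Rodman, L. (1988). Positive semidefinite matrices with a given sparsity pattern. \emph{Linear Algebra and Its Applications, 107}, 101--149.

\item Anderson, T. W., \& Rubin, H. (1956). Statistical inference in factor analysis. In \emph{Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability} (Vol.~5, pp.~111--150). University of California Press.

\item Cao, Z. (2026). \emph{The random intercept cross-lagged panel model as a statistical model: Identification, estimation, and model comparison}. arXiv:2611.34663.

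\item Gabriel, K. R. (1962). Ante-dependence analysis of an ordered set of variables. \emph{The Annals of Mathematical Statistics, 33}(1), 201--212.

\item Hamaker, E. L., Kuiper, R. M., \& Grasman, R. P. P. P. (2015). A critique of the cross-lagged panel model. \emph{Psychological Methods, 20}(1), 102--116.

\item Sherman, J., \& Morrison, W. J. (1950). Adjustment of an inverse matrix corresponding to a change in one element of a given matrix. \emph{The Annals of Mathematical Statistics, 21}(1), 124--127.

\item Stanghellini, E. (1997). Identification of a single-factor model using graphical Gaussian rules. \emph{Biometrika, 84}(1), 241--244.

\item Vandenberghe, L., \& Andersen, M. S. (2015). Chordal graphs and semidefinite optimization. \emph{Foundations and Trends in Optimization, 1}(4), 241--433.

\item Vicard, P. (2000). On the identification of a single-factor model with correlated residuals. \emph{Biometrika, 87}(1), 199--205.

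\item Wermuth, N. (1980). Linear recursive equations, covariance selection, and path analysis. \emph{Journal of the American Statistical Association, 75}(372), 963--972.

\end{list}

\end{document}
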